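# On the Design of Paired Comparison Experiments with Many Attributes and Strong Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal paired comparison designs for models with interactions carry over to the Bradley–Terry model when all alternatives have equal utility. We ask how much of this benchmark information can be obtained when they do not. The number of levels and the highest interaction order are fixed, designs are approximate and may depend on the parameter, and the profile strength $S$ grows. If the largest utility difference $R$ within a pair satisfies $\log(2+R)=o(S/\log^2S)$, the locally $D$-optimal criterion value is asymptotically the benchmark value times an explicit factor, given by a greedy algorithm. For full profiles and $p$ parameters, the worst ratio to the benchmark at a given $R$ is $(1+o(1))e^{-R/p}$, uniformly in $R$. The same holds for partial profiles when $R$ is at most polynomial in $S$. In particular, for full profiles of $K$ attributes with three-attribute interactions, the benchmark is asymptotically attainable whenever $R=o(K^3)$, and this order is sharp.

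**Keywords:** Bradley–Terry model; Full profile; Interactions; Locally optimal design; Partial profile; Utility balance

*AMS Subject Classifications:* Primary: 62K05; Secondary: 62J15, 62K15

## 1 Introduction

In a paired comparison experiment a respondent evaluates two alternatives described by the levels of several attributes. For the linear model, $D$-optimal designs have been studied for main effects (Graßhoff et al., 2004), two-attribute interactions (Graßhoff et al., 2003) and three-attribute interactions (Nyarko and Schwabe, 2019; Nyarko, 2019). Nyarko (2019) proposes such designs as a benchmark, and notes that they apply to the choice model of Bradley and Terry (1952) under indifference, when all choice probabilities equal $1/2$.

Respondents are rarely indifferent, and a choice between alternatives of very different utility carries little information. This raises the question whether the benchmark value can still be reached by some other design. There is an apparent conflict. The optimal designs for main effects and for three-attribute interactions use pairs that differ in every attribute shown, and such pairs tend to have large utility differences.

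Huber and Zwerina (1996) proposed to improve choice designs by swapping and relabelling levels so that utilities become balanced, and gave numerical evidence for the gain. When one attribute is quantitative and unrestricted, it can be used to set the utility difference of each pair. Locally optimal designs for main effects then derive from those under indifference (Kanninen, 2002; Graßhoff et al., 2020). For a single qualitative attribute, locally optimal designs are studied by Graßhoff and Schwabe (2008), Kahle et al. (2021) and Röttger et al. (2022). Lee and Oh (2026) treat their computation over large families of choice sets. We know of no result that determines the attainable information at a general parameter for many qualitative attributes, even for main effects only.

We determine it asymptotically, for a fixed number of levels, a fixed interaction order and growing profile strength $S$. The Cauchy–Binet formula gives an upper bound for the ratio of the locally optimal value to the benchmark. Theorem 1 shows that this bound is asymptotically attained whenever the utility range $R$ satisfies $\log(2+R)=o(S/\log^2S)$. It can fail when $\log R$ is of order $S$. Theorem 2 identifies the worst case as $(1+o(1))e^{-R/p}$, where $p$ is the number of parameters. This holds for every $R$ with full profiles, and for $R$ polynomial in $S$ with partial profiles. In particular, the benchmark is asymptotically attainable at all parameter vectors with bounded entries.

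The construction follows the idea of Huber and Zwerina: a pair is drawn from the benchmark design and then balanced by changing levels. Concentration of measure shows that few changes suffice. The main work is to recover the directions of the parameter space that balanced pairs miss, because the determinant is sensitive to each of them. The designs are approximate and local, and the bounds give no numerical guarantee at small profile strengths.

Section 2 sets up the choice model and the upper bound, and Section 3 specifies the interactions. The results are proved in Section 4, applied to three-attribute interactions in Section 5 and discussed in Section 6.

## 2 General setting

An alternative $\mathbf i$ has utility $u_\beta(\mathbf i)=\mathbf f(\mathbf i)^\top\beta$ with $\beta\in\mathbb R^p$. For a pair $x=(\mathbf i,\mathbf j)$ in a finite design region $\mathcal X$ put $\mathbf g(x)=\mathbf f(\mathbf i)-\mathbf f(\mathbf j)$, and suppose that these vectors span $\mathbb R^p$. We call $|\mathbf g(x)^\top\beta|$ the *gap* of $x$. The largest gap is the *utility range* $R(\beta)$.

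The first alternative is chosen with probability $P(x)=1/(1+e^{-\mathbf g(x)^\top\beta})$. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix
$$
\mathbf M(\xi,\beta)=\sum_x\xi(x)\,\lambda(\mathbf g(x)^\top\beta)\,\mathbf g(x)\mathbf g(x)^\top,\qquad \lambda(s)=\cosh^{-2}(s/2).
$$
This is four times the Fisher information, so that $\mathbf M(\xi,0)$ is the information matrix of the linear model. We have $\lambda(\mathbf g(x)^\top\beta)=1-(2P(x)-1)^2$ and
$$
e^{-|s|}\le\lambda(s)\le\min(1,4e^{-|s|}).\tag{1}
$$

Let $\xi^*$ be $D$-optimal at $\beta=0$, and let $\mathbf M^*=\mathbf M(\xi^*,0)$ be the *benchmark*. Define
$$
\operatorname{eff}(\xi,\beta)=\left(\frac{\det\mathbf M(\xi,\beta)}{\det\mathbf M^*}\right)^{1/p},\qquad \operatorname{eff}^*(\beta)=\max_\xi\operatorname{eff}(\xi,\beta).
$$
The maximizers are the locally $D$-optimal designs. The *relative eigenvalues* of a matrix $\mathbf M$ are the eigenvalues of $\mathbf M^{*-1/2}\mathbf M\mathbf M^{*-1/2}$, in increasing order.

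By the equivalence theorem (Kiefer and Wolfowitz, 1960), the variance function $V(x)=\mathbf g(x)^\top\mathbf M^{*-1}\mathbf g(x)$ is at most $p$. The arithmetic–geometric mean inequality therefore gives
$$
\operatorname{eff}(\xi,\beta)\le\sum_x\xi(x)\lambda(\mathbf g(x)^\top\beta)\frac{V(x)}p\le1-\sum_x\xi(x)(2P(x)-1)^2.\tag{2}
$$

A *basis* is a set $\mathcal G$ of $p$ pairs whose vectors $\mathbf g(x)$ form the rows of a nonsingular matrix $\mathbf G$. By the Cauchy–Binet formula,
$$
\det\mathbf M(\xi,\beta)=\sum_{\mathcal G}(\det\mathbf G)^2\prod_{x\in\mathcal G}\xi(x)\lambda(\mathbf g(x)^\top\beta).\tag{3}
$$
Consequently
$$
\operatorname{eff}(\xi,\beta)\le\Lambda(\beta)\operatorname{eff}(\xi,0)\le\Lambda(\beta),\qquad 
\Lambda(\beta):=\max_{\mathcal G}\prod_{x\in\mathcal G}\lambda(\mathbf g(x)^\top\beta)^{1/p}.\tag{4}
$$

The maximum is found by the greedy algorithm (Edmonds, 1971). One lists the pairs by increasing gap and keeps each pair whose vector is independent of those already kept. Let $s_1,\dots,s_p$ be the resulting gaps. Let $\mathcal N(s)$ be the orthogonal complement of the vectors of all pairs with gap at most $s$. Exactly $\dim\mathcal N(s)$ of the $s_n$ exceed $s$, so (1) gives
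$$
\Lambda(\beta)^p=\prod_{n=1}^p\lambda(s_n)\ge\exp\Big(-\int_0^\infty\dim\mathcal N(s)\,ds\Big).\tag{5}
$$

**Example 1.** *One-way layout.* For one attribute with $v$ levels the bases are the spanning trees on the levels, and (3) is the matrix-tree expansion used by Röttger et al. (2022). The greedy basis is the path through the levels in order of utility. Let the utilities be equally spaced, with spacing tending to infinity. Then only this path contributes to (3) in the limit, and comparison with the uniform design on all pairs of distinct levels gives $\operatorname{eff}^*/\Lambda\to v^{1/(v-1)}/2$. Thus the bound (4) can be too large by a factor of almost two.

## 3 Interactions model

There are $K$ attributes with $v\ge2$ levels each, and interactions of up to $t$ attributes are included. The model of Nyarko (2019) has $t=3$. A pair shows a set $T$ of $S$ attributes, where $K\ge S\ge\max(t,2)$. Full profiles correspond to $S=K$. Let $\mathcal I_T$ be the set of alternatives with $i_k\in\{1,\dots,v\}$ for $k\in T$ and $i_k=0$ otherwise. The design region is $\mathcal X=\bigcup_{|T|=S}\mathcal I_T\times\mathcal I_T$.

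Gaps and efficiencies are unaffected by a linear reparameterization. We may therefore replace effects coding by the equivalent coding in $\mathbb R^{v-1}$ given by
$$
\phi(\ell)=\mathbf e_\ell-v^{-1}\mathbf 1\quad(1\le\ell<v),\qquad\phi(v)=-v^{-1}\mathbf 1,\qquad\phi(0)=\mathbf 0 .
$$
The vector $\mathbf f(\mathbf i)$ consists of the blocks $\bigotimes_{k\in A}\phi(i_k)$ for all attribute sets $A$ with $1\le|A|\le t$. The coordinates in such a block have *order* $|A|$. There are $p_r=\binom Kr(v-1)^r$ coordinates of order $r$, and $p=p_1+\dots+p_t$.

Throughout, $C$ and $c$ denote positive constants that depend only on $v$ and $t$ and may change from line to line. Thus $cK^t\le p\le CK^t$ and $p-p_t\le Cp/K$. The entries of $\mathbf g(x)$ lie in $v^{-t}\mathbb Z\cap[-2,2]$, and at most $CS^t$ of them are nonzero.

For a uniformly chosen level, $\phi$ has mean zero and covariance $\Gamma=v^{-1}(\mathbf{Id}-v^{-1}\mathbf 1\mathbf 1^\top)$, with $v^{-2}\mathbf{Id}\preceq\Gamma\preceq\mathbf{Id}$. Hence the blocks of $\mathbf f$ with $A\subseteq T$ are centered and uncorrelated on $\mathcal I_T$, with covariances $\Gamma^{\otimes|A|}$. In particular, the restriction of $u_\beta$ to $\mathcal I_T$ has mean zero and determines the coordinates of $\beta$ in these blocks.

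The *comparison depth* $d(\mathbf i,\mathbf j)$ is the number of attributes in which the two alternatives differ. A design is *invariant* if it gives equal weight to pairs of equal depth. By the usual averaging argument we take $\xi^*$ invariant. Its particular depths and weights will not be needed.

## 4 Optimal designs

We first record, for general $t$, the consequences that we need of the calculations in Graßhoff et al. (2003) and Nyarko (2019). Put $\pi_r=\binom Sr/\binom Kr$, and let $\Pi$ be diagonal with entry $\pi_r$ in the coordinates of order $r$.

**Lemma 1.** (a) *The vectors of the pairs of depth $1$ span $\mathbb R^p$, and $\mathbf M^*\preceq4\Pi$. For full profiles, $\det\mathbf M^*\ge c^p$.*

(b) *The variance function depends only on the depth. It satisfies $V(0)=0$ and $|V(d)-V(d')|\le Cp|d-d'|/S$.*

*Proof.* Draw a pair from an invariant design, and condition on $T$ and on the set of differing attributes. The level pairs $(i_k,j_k)$, $k\in T$, are independent with uniform marginals. The matrix $\mathrm E\,\phi(i_k)\phi(j_k)^\top$ equals $\Gamma$ for equal levels and $-\Gamma/(v-1)$ for different levels. The conditional information matrix at $\beta=0$ is therefore block diagonal. If $A\subseteq T$ has $r$ attributes, of which $h$ differ, its block is $2(1-(1-v)^{-h})\Gamma^{\otimes r}$.

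After averaging, every block of order $r$ equals $\gamma_r\Gamma^{\otimes r}$ with $0\le\gamma_r\le4\pi_r$. All $\gamma_r$ are positive for the uniform design on depth $1$. They equal $2$ for two independent uniform full profiles. This proves (a).

For shown levels, $\phi(\ell)^\top\Gamma^{-1}\phi(\ell')$ equals $v-1$ if $\ell=\ell'$ and $-1$ otherwise. With the coefficients $\gamma_r$ of $\xi^*$ we obtain
$$
V(d)=\sum_{r=1}^t\frac2{\gamma_r}\sum_{h=0}^r\binom dh\binom{S-d}{r-h}\big((v-1)^r-(-1)^h(v-1)^{r-h}\big).
$$
This is a polynomial of degree at most $t$, with values in $[0,p]$ at $d=0,\dots,S$. Lagrange interpolation at the nodes $n\lfloor S/t\rfloor$, $n=0,\dots,t$, bounds its derivative on $[0,S]$ by $Cp/S$. ∎

Let $\mathcal B$ be a finite set of parameter vectors and let $m\ge2$. We say that $\mathcal B$ *admits $m$ classes* if each $\mathcal I_T$ can be partitioned into at most $m$ classes so that pairs within a class have gap at most $1/S$ for every $\beta\in\mathcal B$. Such pairs are called *balanced*. By (1), they have $\lambda\ge1-1/S\ge1/2$. Cutting the utilities into intervals shows that $J$ vectors of range at most $R$ admit $(2+SR)^J$ classes.

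For Lemmas 2–4 we fix such partitions and put
$$
\delta=\sqrt{\frac{\log m}{S}},\qquad\text{so that}\qquad \frac1S\le2\delta^2 .
$$

Define a design $\xi_0$ as follows. Draw $(\mathbf i,\mathbf j)$ from $\xi^*$, and replace $\mathbf j$ by an alternative $\mathbf j'$ in the class of $\mathbf i$ that minimizes $d(\mathbf j,\mathbf j')$. All pairs of $\xi_0$ are balanced.

**Lemma 2.** *The relative eigenvalues $\sigma_1^2\le\dots\le\sigma_p^2$ of $\mathbf M(\xi_0,0)$, with $\sigma_n\ge0$, satisfy*
$$
\sum_n(\sigma_n-1)^2\le C\delta p,\qquad\sum_n\sigma_n^2\ge p-C\delta p .
$$

*Proof.* We use the transportation inequality of Marton (1986) in the following form. Let $\mu$ be uniform on $\{1,\dots,v\}^S$, and let $F$ change by at most $1$ when one coordinate changes. Then every distribution $\nu$ satisfies
$$
|\mathrm E_\nu F-\mathrm E_\mu F|\le\sqrt{(S/2)\,\mathrm{KL}(\nu\|\mu)} .
$$

Given $T$, both $\mathbf i$ and $\mathbf j$ have the uniform law $\mu$ on $\mathcal I_T$. Let $\mathcal C$ be a class and let $F$ be the distance to $\mathcal C$. Conditionally on $\mathbf i\in\mathcal C$, the laws of $\mathbf i$ and of $\mathbf j$ both have density at most $1/\mu(\mathcal C)$ with respect to $\mu$. We apply the inequality to each of them. Since $F(\mathbf i)=0$, this gives
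$$
\mathrm E[d(\mathbf j,\mathbf j')\mid T,\ \mathbf i\in\mathcal C]\le\sqrt{2S\log(1/\mu(\mathcal C))}.
$$
Averaging over the classes and using Jensen's inequality yields $\mathrm E\,d(\mathbf j,\mathbf j')\le\sqrt{2S\log m}=\sqrt2\,\delta S$.

Put $\mathbf z=\mathbf M^{*-1/2}\mathbf g(\mathbf i,\mathbf j)$ and $\mathbf z'=\mathbf M^{*-1/2}\mathbf g(\mathbf i,\mathbf j')$, so that $\mathrm E\,\mathbf z\mathbf z^\top=\mathbf{Id}$. By Lemma 1(b),
$$
\mathrm E\|\mathbf z-\mathbf z'\|^2=\mathrm E\,V(d(\mathbf j,\mathbf j'))\le C\delta p,\qquad
\sum_n\sigma_n^2=\mathrm E\,V(d(\mathbf i,\mathbf j'))\ge p-C\delta p .
$$
Let $\mathbf w_n$ be orthonormal eigenvectors of $\mathrm E\,\mathbf z'\mathbf z'^\top$ for the eigenvalues $\sigma_n^2$. The triangle inequality in $L^2$ gives $(\sigma_n-1)^2\le\mathrm E(\mathbf w_n^\top(\mathbf z-\mathbf z'))^2$. Summing over $n$ completes the proof. ∎

Thus most relative eigenvalues are near $1$ when $\delta$ is small. The others may vanish, and it is not enough to add pairs that restore the rank, since the determinant could still be too small. The next lemma provides the necessary control through short integer combinations of balanced pairs. Its proof adapts the maximal dissociated set argument of additive combinatorics (see Tao and Vu, 2006).

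**Lemma 3.** *There is a set $Q$ of at most $C\delta^2p$ coordinates, containing all those of order less than $t$, with the following property. For each coordinate $a\notin Q$ there is a vector $\mathbf r_a$ such that*

(i) *its entry at $a$ is $1$, and its other nonzero entries are fewer than $S$ in number, equal $\pm1$, and lie in coordinates of order $t$ belonging to $Q$;*

(ii) *it is a signed sum of the vectors of $2^{t-1}$ balanced pairs.*

*Proof.* A coordinate of order $t$ is labelled by attributes $k_1<\dots<k_t$ and levels $\ell_1,\dots,\ell_t<v$. Fix all labels except $k_t$, and write $\mathbf e_{[k]}$ for the unit vector of the coordinate with $k_t=k$. Split the possible values of $k_t$ into at most $CK/S$ groups of size at most $S-t+1$.

For a group $W$ choose a set $T$ of $S$ attributes containing $W$ and $k_1,\dots,k_{t-1}$. For $Z\subseteq\{1,\dots,t-1\}$ and $U\subseteq W$, let $\mathbf i(Z,U)\in\mathcal I_T$ have level $\ell_n$ at $k_n$ for $n\in Z$, level $\ell_t$ on $U$, and level $v$ on the rest of $T$. Then
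$$
\sum_Z(-1)^{t-1-|Z|}\,\mathbf g\big(\mathbf i(Z,U),\mathbf i(Z,U')\big)=\sum_{k\in U}\mathbf e_{[k]}-\sum_{k\in U'}\mathbf e_{[k]}.\tag{6}
$$
Indeed, the alternating sum cancels every block that omits one of $k_1,\dots,k_{t-1}$. The difference between $U$ and $U'$ cancels every block that omits all of $W$. In the remaining blocks we use $\phi(\ell)-\phi(v)=\mathbf e_\ell$.

Call the vector (6) a *relation* if it is nonzero and all pairs on the left are balanced. Choose $W_0\subseteq W$ maximal under inclusion such that no relation is supported on $W_0$. Distinct subsets $U$ of $W_0$ must give distinct lists of classes of the $2^{t-1}$ alternatives $\mathbf i(Z,U)$. Hence $2^{|W_0|}\le m^{2^{t-1}}$.

For $k\in W\setminus W_0$, maximality gives a relation supported on $W_0\cup\{k\}$ with a nonzero entry at $k$. Exchanging $U$ and $U'$ if necessary makes that entry $1$. This relation is the required $\mathbf r_a$.

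Let $Q$ consist of the coordinates from all the sets $W_0$ and those of order less than $t$. There are at most $CK^t/S$ groups in total, so $|Q|\le CK^t(\log m)/S+Cp/K\le C\delta^2p$. ∎

**Lemma 4.** *For every $\beta\in\mathcal B$ there is a design $\eta_\beta$ such that the relative eigenvalues $\tau_1\le\dots\le\tau_p$ of $\mathbf M(\eta_\beta,\beta)$ satisfy*
$$
\tau_1\cdots\tau_b\ge\Lambda(\beta)^p\,S^{-C(b+\delta^2p)}\qquad(0\le b\le p).
$$

*Proof.* Put $q=|Q|$. The vectors $\mathbf r_a$, $a\notin Q$, are linearly independent. Complete them to a basis of $\mathbb R^p$ with the vectors of $q$ pairs $x_a$, $a\in Q$, taken from a basis that attains $\Lambda(\beta)$. Write $\lambda_a=\lambda(\mathbf g(x_a)^\top\beta)$. Since $\lambda\le1$, we have $\prod_{a\in Q}\lambda_a\ge\Lambda(\beta)^p$.

Let $\eta_\beta$ be uniform on the list formed by the pairs $x_a$ and the balanced pairs representing the $\mathbf r_a$, counted with multiplicity. The list has at most $2^{t-1}p$ members.

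The diagonal matrix $\mathbf D=(\pi_t\Pi^{-1})^{1/2}$ has entries in $[K^{-t/2},1]$, equal to $1$ in order $t$. Thus $\mathbf D\mathbf r_a=\mathbf r_a$. Let $\mathbf X$ be the $p\times p$ matrix whose row $a$ is $\mathbf r_a^\top$ for $a\notin Q$ and $\lambda_a^{1/2}\mathbf g(x_a)^\top\mathbf D$ for $a\in Q$. Let $\kappa_1\le\dots\le\kappa_p$ be the eigenvalues of $\mathbf X^\top\mathbf X$.

By Lemma 3(ii), the Cauchy–Schwarz inequality and Lemma 1(a),
$$
\mathbf X^\top\mathbf X\preceq Cp\,\mathbf D\,\mathbf M(\eta_\beta,\beta)\,\mathbf D,\qquad\mathbf D\mathbf M^*\mathbf D\preceq4\pi_t\mathbf{Id}.
$$
Also $p\pi_t\le\sum_rp_r\pi_r\le CS^t$. The Courant–Fischer theorem therefore gives $\tau_n\ge S^{-C}\kappa_n$ for all $n$, and so
$$
\tau_1\cdots\tau_b\ge S^{-Cb}\prod_{n=1}^p\min(1,\kappa_n)=S^{-Cb}\,\frac{(\det\mathbf X)^2}{\prod_n\max(1,\kappa_n)}.\tag{7}
$$

To bound the numerator, consider the nonsingular matrix with rows $\mathbf r_a^\top$ and $\mathbf g(x_a)^\top$. It becomes integral when its $q$ rows $\mathbf g(x_a)^\top$ are multiplied by $v^t$. Hence
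$$
(\det\mathbf X)^2\ge\Lambda(\beta)^p\,v^{-2tq}\,K^{-t(p-p_t)}\ge\Lambda(\beta)^pS^{-C\delta^2p}.
$$
The last step uses $(p-p_t)\log K\le Cp(\log K)/K\le Cp(\log S)/S$.

To bound the denominator, note that all nonzero entries of $\mathbf X-\mathbf{Id}$ lie in the $q$ rows or the $q$ columns indexed by $Q$. Thus $\mathbf X$ is the identity on a subspace of codimension at most $2q$, and at most $2q$ of the $\kappa_n$ exceed $1$. Moreover $\sum_n\kappa_n=\operatorname{tr}\mathbf X^\top\mathbf X\le CpS^t$. From $\log\kappa\le(t+1)\log S+\kappa/S^{t+1}$ we obtain
$$
\sum_n\log\max(1,\kappa_n)\le2q(t+1)\log S+Cp/S\le C\delta^2p\log S .
$$
Inserting both estimates into (7) proves the lemma. ∎

The two kinds of design can now be combined.

**Theorem 1.** *Let $\mathcal B$ consist of at most $S$ parameter vectors and admit $m$ classes. There is a single design $\xi$ such that, for all $\beta\in\mathcal B$,*
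$$
\Big(1-C\log S\sqrt{\frac{\log m}S}\Big)\Lambda(\beta)\le\operatorname{eff}(\xi,\beta)\le\operatorname{eff}^*(\beta)\le\Lambda(\beta).
$$
*In particular, $\operatorname{eff}^*(\beta)/\Lambda(\beta)\to1$ whenever $S\to\infty$ and $\log(2+R(\beta))=o(S/\log^2S)$, uniformly in $K\ge S$.*

*Proof.* The upper bound is (4). For the lower bound we may assume $\delta\le1$, since it is otherwise vacuous for $C\ge2$. Take
$$
\xi=\Big(1-\frac1S\Big)\xi_0+\frac1{S|\mathcal B|}\sum_{\beta\in\mathcal B}\eta_\beta .
$$
For $\beta\in\mathcal B$, the matrix $\mathbf M(\xi,\beta)$ dominates both $(1-1/S)^2\mathbf M(\xi_0,0)$ and $S^{-2}\mathbf M(\eta_\beta,\beta)$. Its $n$th relative eigenvalue is therefore at least the larger of $(1-1/S)^2\sigma_n^2$ and $S^{-2}\tau_n$.

Let $b$ be the number of indices with $\sigma_n<1/2$. Lemma 2 gives $b\le C\delta p$. For $\sigma\ge1/2$ we have $\log\sigma^2\ge\sigma^2-1-3(\sigma-1)^2$, while $\sigma_n^2-1<0$ for $n\le b$. Hence, again by Lemma 2,
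$$
\sum_{n>b}\log\sigma_n^2\ge\sum_{n=1}^p(\sigma_n^2-1)-3\sum_{n=1}^p(\sigma_n-1)^2\ge-C\delta p .
$$
Together with Lemma 4 this gives
$$
\operatorname{eff}(\xi,\beta)^p\ge S^{-2b}\,\tau_1\cdots\tau_b\,(1-1/S)^{2p}\prod_{n>b}\sigma_n^2\ge\Lambda(\beta)^p\,e^{-C\delta p\log S},
$$
which proves the lower bound. For the last assertion take $\mathcal B=\{\beta\}$ and $m=2+SR(\beta)$. ∎

Under this growth condition, the only asymptotic cost of preferences is thus the factor contributed by the $p$ gaps of the greedy basis. We next bound this factor. For partial profiles, large gaps might accumulate over the different sets $T$. The following lemma rules this out for moderate ranges. Its first step is a variant of the level-$t$ inequalities (see O'Donnell, 2014).

**Lemma 5.** *There is a constant $c$ such that $\log(S+R(\beta))\le cS^{1/t}$ implies*
$$
\dim\mathcal N(1/S)\le C\log^t(S+R(\beta)),\qquad\int_0^\infty\dim\mathcal N(s)\,ds\le\frac pS+R(\beta).
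$$

*Proof.* Partition each $\mathcal I_T$ into at most $m=3+SR(\beta)\le(S+R(\beta))^2$ classes for $\{\beta\}$. We first claim that, for every $T$, the functions $u_\theta|_{\mathcal I_T}$ with $\theta\in\mathcal N(1/S)$ form a space of dimension at most $e(2v\log m)^t$.

These functions are constant on the classes and have degree at most $t$, that is, they are sums of functions of at most $t$ attributes. For the uniform measure $\mu$ and $\rho>2$, every function $h$ of degree at most $t$ satisfies $\|h\|_\rho\le(v\rho)^{t/2}\|h\|_2$ (O'Donnell, 2014, Theorem 10.21).

Let $h_1,\dots,h_n$ be an orthonormal basis of the space and put $H=\sum_lh_l^2$. If $H(\mathcal C)>0$ on a class $\mathcal C$, the function $H(\mathcal C)^{-1/2}\sum_lh_l(\mathcal C)h_l$ has norm one and equals $H(\mathcal C)^{1/2}$ on $\mathcal C$. Hence $\mu(\mathcal C)H(\mathcal C)^{\rho/2}\le(v\rho)^{t\rho/2}$. Summing over the classes gives
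$$
n^{\rho/2}=(\mathrm EH)^{\rho/2}\le\mathrm EH^{\rho/2}\le m(v\rho)^{t\rho/2}.
$$
The choice $\rho=2\log m$ proves the claim. For small $c$, the bound in the claim is less than $\lfloor S/t\rfloor$.

Now choose $\dim\mathcal N(1/S)$ coordinates onto which $\mathcal N(1/S)$ projects bijectively. Any $\lfloor S/t\rfloor$ of them involve at most $S$ attributes, so they would be determined by $u_\theta|_{\mathcal I_T}$ for a single $T$. This would contradict the claim. There are therefore fewer than $\lfloor S/t\rfloor$ of them, and one set $T$ contains all their attributes. For this $T$ the map $\theta\mapsto u_\theta|_{\mathcal I_T}$ is injective on $\mathcal N(1/S)$, and the first assertion follows.

Order $\mathcal I_T$ by utility, and let $n_T(s)$ count the consecutive gaps that exceed $s$. For $\theta\in\mathcal N(s)$, the function $u_\theta$ has mean zero and is constant on each of the $n_T(s)+1$ resulting clusters. For $s\ge1/S$ we have $\mathcal N(s)\subseteq\mathcal N(1/S)$, and so $\dim\mathcal N(s)\le n_T(s)$. Since $\int_0^\infty n_T(s)\,ds\le R(\beta)$, the second assertion follows. ∎

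**Theorem 2.** *For $R\ge0$ let $w(R)=\inf\{\operatorname{eff}^*(\beta):R(\beta)\le R\}$. Then $w(R)\le4^{1/p}e^{-R/p}$, and the following lower bounds hold.*

(a) *For full profiles and every $R$,*
$$
w(R)\ge\Big(1-\frac{C\log^{3/2}K}{\sqrt K}\Big)e^{-R/p}.
$$

(b) *For any $K\ge S$, if $\log(S+R)\le cS^{1/t}$, then*
$$
w(R)\ge\Big(1-C\log S\sqrt{\frac{\log(S+R)}S}\Big)e^{-R/p}.
$$

*Proof.* For the upper bound, let the only nonzero entry of $\beta$ be $R$, in the main effect of level $1$ of the first attribute. Every gap is $0$ or $R$, and every basis contains a pair of gap $R$. Thus $\operatorname{eff}^*(\beta)^p\le\lambda(R)\le4e^{-R}$.

(a) Let $R(\beta)\le R$, and order all $v^K$ alternatives by utility. The vectors of consecutive pairs span $\mathbb R^p$, by telescoping. Choose a basis among these pairs, and let $R'$ be the sum of the consecutive gaps not chosen. The chosen gaps sum to at most $R-R'$, so
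$$
\Lambda(\beta)\ge e^{-R/p}.\tag{8}
$$
The matrix $\mathbf G$ of this basis has $|\det\mathbf G|\ge v^{-tp}$, and $\det\mathbf M^*\le4^p$. The uniform design on the basis therefore has efficiency at least $(4v^{2t}p)^{-1}e^{(R'-R)/p}$. This proves (a) if $R'\ge p\log(4v^{2t}p)$.

Otherwise, removing the $p$ chosen gaps leaves $p+1$ intervals of total length $R'$ that contain all utilities. Then $\{\beta\}$ admits $p+1+KR'\le K^C$ classes, and (a) follows from Theorem 1 and (8).

(b) By (5) and Lemma 5, $\Lambda(\beta)\ge e^{-1/S}e^{-R/p}$. Apply Theorem 1 with $m=2+SR$. ∎

Up to a factor $1+o(1)$, the least favourable preference of a given range is therefore a single dominant attribute. This holds for all $R$ with full profiles and for polynomial $R$ with partial profiles. Bounded parameter vectors can have a range of order $p$, but they are far from this worst case.

**Corollary 1.** *Fix $B$ and let $S\to\infty$. Then $\operatorname{eff}^*(\beta)\to1$, uniformly in $K\ge S$ and in $\beta$ with $\|\beta\|_\infty\le B$.*

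*Proof.* We have $R(\beta)\le CBS^t$. Pairs of depth $1$ have gap at most $CBS^{t-1}$, so $\mathcal N(s)=\{0\}$ beyond this value, by Lemma 1(a). By the first assertion of Lemma 5, the integral in (5) is $O(p/S+S^{t-1}\log^tS)=o(p)$. Hence $\Lambda(\beta)\to1$, and Theorem 1 applies. ∎

The theorem also constrains the locally optimal designs themselves.

**Corollary 2.** *Let $S\to\infty$ with $\log(2+R(\beta))=o(S/\log^2S)$, and let $\xi_\beta$ be locally $D$-optimal at $\beta$. Then $\operatorname{eff}(\xi_\beta,0)\to1$. If also $\Lambda(\beta)\to1$, then $\sum_x\xi_\beta(x)(2P(x)-1)^2\to0$.*

*Proof.* By (4), $\operatorname{eff}(\xi_\beta,0)\ge\operatorname{eff}^*(\beta)/\Lambda(\beta)$. Apply Theorem 1, and then (2) for the second assertion. ∎

Theorem 1 is effective when $\log m=o(S/\log^2S)$. The last result shows that this condition cannot be relaxed to $\log m=O(S)$, either for several parameter vectors or for one. Utilities are specified up to an additive constant.

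**Proposition 1.** *Consider full profiles.*

(a) *Let $\beta_k$ have utility $i_k$, for $k=1,\dots,K$. Then $\Lambda(\beta_k)\to1$ as $K\to\infty$, but every design satisfies $\min_k\operatorname{eff}(\xi,\beta_k)\le1-c$.*

(b) *Let $\beta$ have utility $B\sum_kv^{k-1}i_k$ with $B=p^2$. Then $\log R(\beta)\le CK$ and $\operatorname{eff}^*(\beta)\le C\Lambda(\beta)/K$.*

*Proof.* (a) The first assertion follows from (8). Average the first inequality of (2) over $k$. By Lemma 1(b), a pair of depth $d$ contributes at most
$$
\big(1-(1-\lambda(1))d/K\big)\min(1,Cd/K)\le1-c .
$$

(b) The utilities form an arithmetic progression with difference $B$. Hence $R(\beta)=B(v^K-1)$ and $\Lambda(\beta)=\lambda(B)$. Say that a consecutive pair has *position* $k$ if $k$ is its last differing attribute. The number of coordinates whose smallest attribute is $k$ is
$$
n_k=(v-1)\sum_{r=0}^{t-1}\binom{K-k}r(v-1)^r\le CK^{t-1}.
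$$
Up to order, a pair of position $k$ has one of $v-1$ fixed patterns in the first $k$ attributes. For each pattern, $\mathbf g$ has degree at most $t-1$ in the remaining attributes. The vectors of position $k$ therefore span a space of dimension at most $n_k$. They vanish on the coordinates whose smallest attribute exceeds $k$.

Since $\sum_kn_k=p$, a basis of consecutive pairs has exactly $n_k$ members of position $k$, and its matrix is block triangular. Hadamard's inequality gives $(\det\mathbf G)^2\le\prod_k(4n_k)^{n_k}\le(CK^{t-1})^p$.

Every other basis contains a gap of at least $2B$. It has $\prod\lambda\le4e^{-B}\lambda(B)^p$ and $(\det\mathbf G)^2\le(4p)^p$, and $4e^{-B}(4p)^p\le C^p$. Finally, $\sum_{\mathcal G}\prod_{x\in\mathcal G}\xi(x)\le1/p!$. Thus (3) gives $\det\mathbf M(\xi,\beta)^{1/p}\le C\lambda(B)K^{t-1}/p$ for every $\xi$, and Lemma 1(a) completes the proof. ∎

## 5 Application

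Consider three-attribute interactions and full profiles, so that $p\sim K^3(v-1)^3/6$. By Theorem 2, the benchmark is asymptotically attainable for all preferences with $R=o(K^3)$. If one attribute dominates, as in the proof of that theorem, and $R/p\to\rho$, then the attainable fraction tends to $e^{-\rho}$.

The benchmark design itself behaves very differently. Let $v=2$, and let the utility be the number of attributes at level $1$. Under an invariant design, the utility difference at depth $d\ge1$ is a sum of $d$ independent signs, so the mean of $\lambda$ is at most $C/\sqrt d$. Since $V(d)\le Cpd/K$, inequality (2) shows that every invariant design has
$$
\operatorname{eff}(\xi,\beta)\le C/\sqrt K .
$$
In contrast, $\operatorname{eff}^*(\beta)\to1$ by Corollary 1. An invariant design therefore needs at least $c\sqrt K$ times as many comparisons as a locally optimal one to reach the same determinant.

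Suppose next that respondents belong to $J$ known segments, each with its own parameter vector of range $o(K^3)$. If $J=o(K/\log^3K)$, Theorem 1 and (8) give one common design that asymptotically attains the benchmark in every segment. By Proposition 1(a), this can be impossible for $J=K$.

## 6 Discussion

When many attributes are shown and the utility range is at most polynomial in their number, the conflict between utility balance and optimality in the linear model disappears asymptotically. Locally optimal designs are then nearly optimal under indifference, and the loss caused by the preferences is the explicit factor $\Lambda(\beta)$. The benchmark of Nyarko (2019) thus remains a meaningful target far from indifference, although the invariant designs that define it may be very inefficient there.

The construction needs prior values of the parameters. Since $|(\log\lambda)'|\le1$, errors of at most $\varepsilon$ in all gaps change the efficiency of any design by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$. We do not claim that the nearest balanced alternative or the greedy basis can be found in polynomial time. It also remains open whether the error $O(\log^{3/2}S/\sqrt S)$ for polynomial ranges can be reduced to $1/S$ up to logarithmic factors.
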